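# Tree Reduction with Finitely Many Weights: Expected Utility and Locally Hybrid Probability-Possibility Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decision trees whose chance nodes are evaluated by continuous monotone certainty equivalents and can be nested freely. No representation of uncertainty and no reduction rule is assumed. We only ask that compound lotteries have short descriptions. Suppose that some bet is valued strictly between its two prizes whenever they differ. Then either the model is expected utility, or its compound lotteries on three outcomes have infinitely many degrees of freedom. Without this strictness assumption, suppose that descriptions have logarithmic length in the precision for three outcomes, and subexponential length in the number of outcomes. Then the model is expected utility between two thresholds common to all chance nodes. For small stakes, and apart from finitely many utility levels per lottery, it is optimistic possibilistic below the first threshold and pessimistic possibilistic above the second. The restriction to small stakes cannot be removed.

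**Keywords:** decision under uncertainty, possibility theory, tree reduction, elicitation, means.

## 1. Introduction

A strategy in a decision tree defines a compound lottery, and choosing a strategy means comparing such lotteries. Three properties make this comparison manageable:

* *Dynamic Consistency*: the decision maker has no reason to leave an optimal plan while carrying it out.
* *Consequentialism*: the value of a subtree does not depend on the rest of the tree.
* *Tree Reduction*: a compound lottery can be summarized by weights on its final outcomes.

Expected utility has these properties, and so do the possibilistic criteria of Dubois and Prade [7]. Dubois, Pap and Prade [6] assumed that weights are combined by a continuous t-conorm and a continuous t-norm. They obtained hybrid mixtures, which are possibilistic below a threshold $\alpha$ and probabilistic above it. These were applied to decision trees in [4]. Dubois, Guillaume and Rico [5] showed how to elicit them, stressed their low complexity, and noted that their reduction rule needs the same $\alpha$ at every node.

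Existing uniqueness results fix the language of uncertainty or the form of the criterion. Probabilities are given in the theorems of Karni and Schmeidler [10] and of Kupper and Schachermayer [11], and in the recent two-period version [2] of the latter. Decomposability is assumed in [6]. The characterizations of means by Aczél [1] and by Fodor and Marichal [9] assume the bisymmetry equation. Closest in spirit is the work of Sarin and Wakker [14], who ask whether the rank-dependent, betweenness and multiple-prior families are stable under folding back. These results leave open whether some other calculus, perhaps with many weights per outcome and an unfamiliar reduction rule, has the three properties.

This paper addresses that question for continuous monotone criteria whose chance nodes can be nested freely. We prove two theorems.

* If one bet is always valued strictly between its distinct prizes, then finitely many degrees of freedom on three outcomes force expected utility at every node (Theorem 9). Probabilities and their reduction rule are conclusions.
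* Without strictness, two bounds on description length force a hybrid structure (Theorem 14). It holds exactly in the probabilistic zone, and for small stakes at all but finitely many other levels. The common thresholds are conclusions, as is the constraint of [5] that probable outcomes be fully possible.

The first proof shows that a dependence among three or more values produces a local addition. This pattern is familiar from trichotomy theorems in model theory [13], although we use neither these theorems nor any definability assumption.

Section 2 gives the framework and Section 3 presents hybrid functionals. Sections 4 and 5 prove the two theorems. Section 6 draws consequences for elicitation and shows the limits of the results.

## 2. Background on Decision Models and Tree Reduction

Utilities lie in $[0,1]$. A *mean* is a continuous nondecreasing map $M:[0,1]^n\to[0,1]$ with $M(x,\dots,x)=x$. It gives the certainty equivalent of a chance node from the values of its children. A mean lies between the minimum and the maximum of its arguments, so it acts on every subinterval of $[0,1]$.

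As usual [14], we express Dynamic Consistency and Consequentialism by folding back: a subtree may be replaced by its certainty equivalent. Any available chance node may be attached to any edge, and several leaves may carry the same outcome.

Accordingly, a *decision model* is a set $\mathcal C$ of means that contains the projections $e_i(x)=x_i$ and is closed under substitution. Its $n$-ary members form a set $\mathcal C_n$. They represent the compound lotteries on $n$ outcomes, as functions of the utilities of these outcomes. Every collection of means generates a decision model.

An interval $J$ is *linear* if there are a continuous strictly increasing $\varphi:J\to\mathbb R$ and, for every $M\in\mathcal C_n$ and every $n$, a probability vector $p(M)$ such that

$$\varphi(M(x))=\sum_i p_i(M)\,\varphi(x_i),\qquad x\in J^n. \tag{1}$$

Thus the whole model is expected utility on $J$, with a single utility function.

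Tree Reduction asks for a summary of each member of $\mathcal C_n$ that is valid whatever the utilities are. We measure the size of such summaries in two ways.

* Let $Q(n,\varepsilon)$ be the binary logarithm of the least number of sets of uniform diameter at most $\varepsilon$ that cover $\mathcal C_n$. Up to rounding, it is the number of yes/no answers needed to specify a compound lottery within $\varepsilon$.
* Call vectors $\xi^1,\dots,\xi^N\in J^3$ *free* if the closure of $\{(f(\xi^1),\dots,f(\xi^N)):f\in\mathcal C_3\}$ has nonempty interior in $\mathbb R^N$. The *rank* of $J$ is the supremum of the sizes of free families. It counts degrees of freedom on three outcomes.

**Lemma 1** *If $\xi^1,\dots,\xi^N$ are free, then $Q(3,\varepsilon)\ge N\log_2(1/\varepsilon)-O(1)$. Moreover, there are $c_1,\dots,c_N$ such that the differences $f(\xi^j)-c_j$ take all $2^N$ strict sign patterns as $f$ ranges over $\mathcal C_3$.*

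**Proof** The closure in the definition has positive volume and is covered by $2^{Q(3,\varepsilon)}$ closed cubes of side $\varepsilon$. For the second claim, take $c$ in its interior. ∎

We shall use two conditions.

* **(R1)** $Q(3,\varepsilon)=O(\log(1/\varepsilon))$ as $\varepsilon\to0$.
* **(R2)** For each $\varepsilon>0$, $Q(n,\varepsilon)=o(2^n/\sqrt n)$ as $n\to\infty$.

Suppose that every member of $\mathcal C_3$ has the form $V(w,\cdot)$, where $w$ ranges over a bounded subset of some $\mathbb R^d$, and that $V$ is Hölder continuous in $w$, uniformly in the utilities. Rounding $w$ gives (R1), and Lemma 1 then shows that every interval has finite rank. The rank is also finite if $V$ and its parameter set are semialgebraic, since semialgebraic images and closures do not increase dimension. Condition (R2) holds, for instance, when $n$ outcomes need polynomially many weights in $[0,1]$, with a polynomial Lipschitz constant.

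We need two classical facts. A binary operation $B$ is *bisymmetric* if $B(B(x,y),B(z,w))=B(B(x,z),B(y,w))$.

* **(F1)** (Aczél [1, §6.4].) Let $B$ be a continuous idempotent bisymmetric operation on an interval, strictly increasing in each variable. Then $\varphi(B(x,y))=p\varphi(x)+(1-p)\varphi(y)$ for some continuous strictly increasing $\varphi$ and some $p\in(0,1)$.
* **(F2)** Let $h$ be a continuous real function on an open convex subset of $\mathbb R^d$. If $h(px+(1-p)y)=qh(x)+(1-q)h(y)$ for fixed $p,q\in(0,1)$, then $h$ is affine.

Fact (F2) follows from the Daróczy–Páles identity [3]. For $m=(x+y)/2$ one has $m=p(pm+(1-p)x)+(1-p)(py+(1-p)m)$, which yields $2h(m)=h(x)+h(y)$.

## 3. Hybrid Functionals with Two Thresholds

Fix $0\le\alpha\le\beta\le1$. Take a probability vector $p$ and weights $r_i\in[0,\alpha]$, $s_i\in[\beta,1]$ such that

$$p_i>0\ \Longrightarrow\ r_i=\alpha\ \text{ and }\ s_i=\beta. \tag{2}$$

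Writing med for the median, put

$$H^-(x)=\max_i\min(r_i,x_i),\quad H^0(x)=\sum_ip_i\,\mathrm{med}(\alpha,x_i,\beta),\quad H^+(x)=\min_i\max(s_i,x_i),$$

$$H=H^-+H^0+H^+-\alpha-\beta. \tag{3}$$

Let $\mathcal H_{\alpha,\beta}$ be the set of these *hybrid functionals*. One may write $r_i=\alpha\pi_i$ and $s_i=1-(1-\beta)\pi'_i$ with possibility distributions $\pi,\pi'$. Then (2) says that probable outcomes are fully possible.

The thresholds $(\alpha,1)$ give the criterion $ES^{Opt}$, and the thresholds $(0,1-\alpha)$ give $ES^{Pes}$ [5, Propositions 4 and 5]. A division of the scale into three such zones already occurs for symmetric bisymmetric means in [9].

**Proposition 2** *$\mathcal H_{\alpha,\beta}$ is a decision model with $Q(n,\varepsilon)=O(n\log(2n/\varepsilon))$ for $\varepsilon\le1$. In particular, it satisfies (R1) and (R2).*

**Proof** If $H^-<\alpha$, every probable outcome has utility below $\alpha$, so $H^0=\alpha$ and $H^+=\beta$. If $H^+>\beta$, then likewise $H^0=\beta$ and $H^-=\alpha$. Otherwise $H=H^0$. Hence

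$$\min(H,\alpha)=H^-,\qquad \mathrm{med}(\alpha,H,\beta)=H^0,\qquad \max(H,\beta)=H^+.$$

Each part depends only on the corresponding truncations of the inputs. So substitution combines the $r$'s by max-min, the $p$'s by sum-product and the $s$'s by min-max, and it preserves (2). Each $H$ is a mean, and projections have the form (3). Finally, $H$ is $1$-Lipschitz in each of its $3n$ weights. ∎

## 4. Compensatory Models of Finite Rank

Let $J$ be a compact interval with nonempty interior $J^\circ$. A binary mean $B$ is *compensatory* on $J$ if $B(x,y)$ lies strictly between $x$ and $y$ for all distinct $x,y\in J$. This is weaker than strict monotonicity. Throughout this section we fix such a $B\in\mathcal C_2$.

Means act coordinatewise on vectors. A *box* is a product of nonempty open subintervals of $J^\circ$. A *morphism* is a continuous map $F$ from a product of subintervals of $J$ to $J$ that commutes with every $M\in\mathcal C$:

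$$F(M(u^1,\dots,u^n))=M(F(u^1),\dots,F(u^n)).$$

By idempotence, fixing some variables of a morphism gives a morphism. We also define $D_k\in\mathcal C_2$ by

$$D_0(x,y)=y,\qquad D_{k+1}(x,y)=B(x,D_k(x,y)). \tag{4}$$

**Lemma 3**

* *(a) A nonempty compact subset of $J$ that is stable under $B$ is an interval.*
* *(b) If $u$ belongs to a box $W$, then $B(u,W)$ and $B(W,u)$ are neighbourhoods of $u$ contained in $W$.*
* *(c) For $k\ge1$, $D_k$ is compensatory on $J$, and $D_k(x,y)\to x$ uniformly on $J^2$.*
* *(d) A continuous map $h$ from a subinterval $K$ of $J$ to $J$ that commutes with $B$ is constant or strictly monotone.*

**Proof** (a) If $y<x$ were the ends of a gap, $B(x,y)$ would lie in the gap. Note that only the case $y<x$ of compensation is used.

(b) In each coordinate, the image is an interval with points on both sides of the coordinate of $u$.

(c) For $y\ne x$, the sequence $D_k(x,y)$ moves strictly toward $x$ without reaching it. Its limit $z$ satisfies $B(x,z)=z$, so $z=x$. Dini's theorem gives uniformity.

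(d) Suppose that a level set $L$ of $h$ has two points. By (a), applied to its intersections with compact subintervals of $K$, it is an interval. If $K$ has a point above $L$, put $t=\max L$ and take $s<t$ in $L$. For $x\in K$ slightly above $t$ we have $B(x,s)\in L$. Therefore

$$h(B(x,t))=B(h(x),h(s))=h(B(x,s))=h(s),$$

although $B(x,t)>t$. This is a contradiction. Points below $L$ are excluded in the same way, so $L=K$. ∎

### 4.1. Coordinates for Compound Lotteries

Until Theorem 9, assume that $J$ has finite rank $d$. Let $X$ be the set of nonconstant vectors in $J^3$. It is a cube minus a diagonal, so it is connected. This is where three outcomes are needed.

By Lemma 3(a), the values $f(\xi)$, $f\in\mathcal C_3$, are dense in $[\min\xi,\max\xi]$. Hence $d\ge1$. Fix free vectors $\xi^1,\dots,\xi^d$, which necessarily lie in $X$, and put

$$E(f)=(f(\xi^1),\dots,f(\xi^d)).$$

Choose a box $U=U_1\times\dots\times U_d$ in the closure of $E(\mathcal C_3)$, and let $\mathcal U=\{f\in\mathcal C_3:E(f)\in U\}$. The set $E(\mathcal U)$ is dense in $U$.

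**Proposition 4** *For each $\xi\in X$ there is a morphism $F_\xi:U\to[\min\xi,\max\xi]$ such that $f(\xi)=F_\xi(E(f))$ for all $f\in\mathcal U$. In each variable, $F_\xi$ is everywhere constant, everywhere strictly increasing, or everywhere strictly decreasing.*

**Proof** Let $R$ be the closure of $\{(E(f),f(\xi)):f\in\mathcal C_3\}$. It is compact and stable under $\mathcal C$. By Lemma 3(a), its fibre over $u\in U$ is an interval $[F^-(u),F^+(u)]$.

We show that $F^+$ is continuous, by an argument of Bernstein–Doetsch type. Compactness gives upper semicontinuity, and stability gives $F^+(B(u,v))\ge B(F^+(u),F^+(v))$. Fix $u$ and let $\ell=\sup_W\inf_WF^+\le F^+(u)$, where $W$ ranges over the boxes with $u\in W\subseteq U$. By Lemma 3(b),

$$\ell\ge\inf_{B(u,W)}F^+\ge B\bigl(F^+(u),\inf_WF^+\bigr).$$

Thus $\ell\ge B(F^+(u),\ell)$, which forces $\ell=F^+(u)$. The function $F^-$ is continuous by the symmetric argument.

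If $F^-(u)<F^+(u)$ for some $u$, then $R$ has interior, and $d+1$ vectors are free. So $F^-=F^+$, and we call this function $F_\xi$. Its graph $R\cap(U\times J)$ is stable under $\mathcal C$, so it is a morphism.

Now write $u=(t,z)$, where $t$ is one coordinate. By Lemma 3(d), each $F_\xi(\cdot,z)$ is constant or strictly monotone. The sets of $z$ where it increases and where it decreases are open. Suppose that it is constant at $z_0$. Then

$$F_\xi(B(t,t'),B(z_0,z))=B(F_\xi(t,z_0),F_\xi(t',z))$$

does not depend on $t$. Hence $F_\xi(\cdot,B(z_0,z))$ is not injective, and so it is constant. By Lemma 3(b), the third set of $z$ is open as well. Connectedness completes the proof. ∎

**Proposition 5** *No $F_\xi$ is constant. Moreover $d\ge2$, and for each $j$ some $F_\xi$ depends both on $u_j$ and on another variable.*

**Proof** Fix $f\in\mathcal U$. For large $k$, the lotteries $f_i=D_k(f,e_i)$, $i=1,2,3$, belong to $\mathcal U$, and

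$$\operatorname{sign}(f_i(\xi)-f(\xi))=\operatorname{sign}(\xi_i-f(\xi)). \tag{5}$$

For $\xi\in X$ one of these signs is nonzero, so $F_\xi$ is not constant.

Next, $\xi\mapsto F_\xi(u)$ is continuous for each $u\in U$. Indeed, given $\eta\in X$ and $\varepsilon>0$, choose $2^d$ lotteries $g_m\in\mathcal U$ with $|g_m(\eta)-F_\eta(u)|<\varepsilon$ and with one vector $E(g_m)-u$ in each open orthant. By the monotonicity in Proposition 4,

$$\min_mg_m(\xi)\le F_\xi(u)\le\max_mg_m(\xi)\qquad\text{for all }\xi\in X,$$

and the $g_m$ are continuous. It follows that the sets $X_j^+$ and $X_j^-$ of those $\xi$ for which $F_\xi$ strictly increases, respectively decreases, in $u_j$ are open in $X$. These sets cover $X$, and $\xi^j\in X_j^+$.

If $d=1$, connectedness gives $X=X_1^+$. The sign in (5) is then that of $E(f_i)-E(f)$ and does not depend on $\xi$. It is nonnegative when $\xi_i=\max\xi$ and nonpositive when $\xi_i=\min\xi$. So $f=e_i$ on $X$ for all three $i$, which is absurd.

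Hence $d\ge2$. By connectedness, each of the nonempty open sets $X_j^+\cup X_j^-$ meets another one. ∎

### 4.2. Expected Utility for Small Stakes

The next lemma is a local form of the Eckmann–Hilton argument [8].

**Lemma 6** *Let $K\times K'$ be a box and let $F:K\times K'\to J$ be a morphism that is strictly monotone in both variables. Then every $o\in K$ has a linear neighbourhood.*

**Proof** Fix $o'\in K'$. The maps $\sigma=F(\cdot,o')$ and $\tau=F(o,\cdot)$ are injective morphisms onto open intervals containing $F(o,o')$. So, for $x,y$ near $o$, we can define

$$x\oplus y=\sigma^{-1}\bigl(F(x,\tau^{-1}(\sigma(y)))\bigr).$$

This operation is a morphism, is injective in each variable, and has neutral element $o$. In the rest of the proof all arguments are close enough to $o$. We have

$$B(x\oplus x',y\oplus y')=B(x,y)\oplus B(x',y'). \tag{6}$$

Put $\lambda x=B(x,o)$ and $\mu y=B(o,y)$. By (6), $\lambda$ and $\mu$ preserve $\oplus$, and $B(x,y)=\lambda x\oplus\mu y$. So (6) becomes

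$$(\lambda x\oplus\lambda x')\oplus(\mu y\oplus\mu y')=(\lambda x\oplus\mu y)\oplus(\lambda x'\oplus\mu y').$$

By Lemma 3(b), $\oplus$ is therefore bisymmetric near $o$.

Idempotence reads $x=\lambda x\oplus\mu x$. Applying $\lambda$ gives $\lambda x=\lambda\lambda x\oplus\lambda\mu x$, while replacing $x$ by $\lambda x$ gives $\lambda x=\lambda\lambda x\oplus\mu\lambda x$. Hence $\lambda\mu=\mu\lambda$. Consequently

$$B(B(x,y),B(z,w))=(\lambda\lambda x\oplus\lambda\mu y)\oplus(\mu\lambda z\oplus\mu\mu w)$$

is symmetric in $y$ and $z$. Thus $B$ is bisymmetric on an open interval around $o$.

On this interval the maps $B(\cdot,y)$ and $B(y,\cdot)$ commute with $B$ and are not constant. By Lemma 3(d) they are strictly increasing. So (F1) provides a coordinate $\varphi$, with $\varphi(o)=0$, in which $B$ is a weighted average. In this coordinate $\oplus$ is affine near $(0,0)$, by (6) and (F2). Having neutral element $0$, it is ordinary addition.

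Since $\oplus$ is a morphism, there is an open interval $W\ni0$, independent of $M$, such that $M(x+y)=M(x)+M(y)$ for $x,y\in W^n$. In particular $2M((x+y)/2)=M(x)+M(y)$, so $M$ is affine on $W^n$. Monotonicity and idempotence give (1). ∎

**Proposition 7** *There are a continuous strictly increasing $\varphi$ on $J^\circ$ and probability vectors $p(M)$ such that each point of $J^\circ$ has a neighbourhood on which (1) holds for all $M$. Moreover,*

$$\min\xi<F_\xi(u)<\max\xi\qquad(\xi\in X,\ u\in U). \tag{7}$$

**Proof** By Proposition 5 and Lemma 6, every point of every $U_j$ has a linear neighbourhood. Given $\xi$ and $u$, restrict $F_\xi$ to a line through $u$ in a coordinate direction on which it depends. This gives an injective morphism from some $U_j$ onto an open interval. Hence (7) holds, and $F_\xi(u)$ has a linear neighbourhood.

For $f\in\mathcal U$, the set $f(X)$ is an interval with points arbitrarily close to both ends of $J$. So every point of $J^\circ$ has a linear neighbourhood.

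Where two such open intervals overlap, (F2) applied to $B$ shows that their functions $\varphi$ are affinely related. Their weights $p(M)$ therefore agree. Rescaling these functions successively along a locally finite chain of intervals covering $J^\circ$ gives a single $\varphi$. ∎

Working in any one of these neighbourhoods, we obtain the probabilistic reduction rule

$$p\bigl(M(g_1,\dots,g_n)\bigr)=\sum_ip_i(M)\,p(g_i). \tag{8}$$

### 4.3. From Small Stakes to Arbitrary Stakes

So far, the weights describe a lottery only when its outcomes are close to one another. Finite rank allows us to remove this restriction.

**Proposition 8** *If $f,f'\in\mathcal U$ and $p(f)=p(f')$, then $f=f'$ on $J^3$.*

**Proof** Use the coordinate $\varphi$ on each $U_j$ and on the values of $F_\xi$. By (F2), $F_\xi$ is locally affine, hence affine. So there are real functions $a_0,\dots,a_d$ on $X$ with

$$\varphi(g(\xi))=a_0(\xi)+\sum_{j=1}^da_j(\xi)\,\varphi(g(\xi^j)),\qquad g\in\mathcal U.$$

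Let $\Lambda$ be the span of $a_1,\dots,a_d$. It contains $\varphi\circ g-\varphi\circ g'$ for all $g,g'\in\mathcal U$. Since $a_j(\xi^i)=\delta_{ij}$, evaluation at $\xi^1,\dots,\xi^d$ is an isomorphism from $\Lambda$ to $\mathbb R^d$.

Choose $g_0,\dots,g_d\in\mathcal U$ whose vectors $\varphi(E(g_i))$ are affinely independent. The functions $\varphi\circ g_i-\varphi\circ g_0$, $1\le i\le d$, form a basis of $\Lambda$. For $k\ge1$, define $G:J^3\to J^3$ by

$$G(\xi)_i=D_k(\xi_i,g_0(\xi)).$$

By (7) and Lemma 3(c), every $\xi\in X$ satisfies

$$\min\xi<\min G(\xi)<g_0(\xi)<\max G(\xi)<\max\xi. \tag{9}$$

In particular $G(X)\subseteq X$. As $k\to\infty$, $G$ tends to the identity. Fix $k$ so large that the lotteries $g_i\circ G$ still belong to $\mathcal U$ and still give affinely independent vectors. The map $\psi\mapsto\psi\circ G$ then sends a basis of $\Lambda$ to a basis of $\Lambda$, so it is an automorphism of $\Lambda$.

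We now use the standard argument for iterating means (see [12]). For $\xi\in X$, the intervals $[\min G^m(\xi),\max G^m(\xi)]$ decrease to some $[s,t]\subset J^\circ$. A cluster point $\eta$ of the orbit satisfies $\min\eta=s$ and $\max\eta=t=\max G(\eta)$. By (9), $\eta$ is constant. So the orbit converges to a constant vector with value in $J^\circ$.

Let $\psi=\varphi\circ f-\varphi\circ f'\in\Lambda$. Since $p(f)=p(f')$, Proposition 7 shows that $\psi(G^m(\xi^j))=0$ for all $j$ when $m$ is large. Thus $\psi\circ G^m=0$, and so $\psi=0$. ∎

The results of this section combine into a dichotomy.

**Theorem 9** *Let $\mathcal C$ be a decision model with a member that is compensatory on a nondegenerate compact interval $J$. Then exactly one of the following holds:*

* *$J$ is linear and has rank $2$;*
* *$J$ has infinite rank.*

**Proof** If $J$ is linear, the vectors $(\varphi(f(\xi^j)))_j$ lie in an affine image of a triangle. So the rank is at most $2$, and it equals $2$ by Proposition 5.

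Conversely, suppose that the rank is finite. Fix $f\in\mathcal U$ and a vector $\xi\in X$ having both ends of $J$ among its coordinates. Put $c=f(\xi)\in J^\circ$. By Lemma 3(c), we can choose $k\ge1$ such that

* $T(g)=D_k(f,g)$ belongs to $\mathcal U$ for every $g\in\mathcal C_3$;
* $h=D_k(c,\cdot)$ maps $J$ into a neighbourhood of $c$ on which (1) holds.

Let $M\in\mathcal C_n$ and $g_1,\dots,g_n\in\mathcal C_3$. The lotteries $T(M(g_1,\dots,g_n))$ and $M(T(g_1),\dots,T(g_n))$ belong to $\mathcal U$ and have the same weights by (8). By Proposition 8 they agree at $\xi$. In other words,

$$h(M(x))=M(h(x_1),\dots,h(x_n))\qquad\text{for }x_i=g_i(\xi).$$

Such values $x_i$ are dense in $J$, so $h$ is a morphism on $J$. It is nondecreasing and not constant, hence strictly increasing by Lemma 3(d). Therefore (1) holds on all of $J$, with $\varphi\circ h$ in place of $\varphi$. ∎

## 5. General Models with Short Descriptions

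We now drop the compensation assumption, which excludes possibilistic criteria. Throughout this section $\mathcal C$ satisfies (R1). Then every interval has finite rank. Also $\mathcal C_2$ is totally bounded, so its uniform closure is equicontinuous. This closure is stable under substitution.

### 5.1. The Probabilistic Zone

Reversing the utility scale preserves ranks and (R1). For $B\in\mathcal C_2$, the mean $B^*(x,y)=1-B(1-y,1-x)$ belongs to the reversed model.

**Lemma 10** *Every $B\in\mathcal C_2$ has thresholds $0\le\alpha_B\le\beta_B\le1$ such that:*

* *(i) near each level $z<\alpha_B$, $B(x,y)=x$ whenever $x\ge y$;*
* *(ii) near each level $z>\beta_B$, $B(x,y)=y$ whenever $x\ge y$;*
* *(iii) $y<B(x,y)<x$ whenever $\alpha_B\le y<x\le\beta_B$.*

**Proof** Define $D_k$ by (4). Each sequence $D_k(x,y)$ is monotone, so by equicontinuity $D_k$ converges uniformly to a mean $L$. The range of $L(x,\cdot)$ on $[0,x]$ is the set of fixed points of $B(x,\cdot)$ in $[0,x]$. By continuity this range is $[\ell(x),x]$, where $\ell(x)=L(x,0)$. Thus, for $y\le x$,

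$$B(x,y)=y\iff y\ge\ell(x).$$

Put $L_1=L$ and $L_{m+1}(x,y)=L(L_m(x,y),y)$. The iterates $\ell^m=L_m(\cdot,0)$ are equicontinuous and nonincreasing in $m$. Their limit is continuous, and its range is the set of fixed points of $\ell$. This set is therefore an interval $[0,\beta_B]$.

It follows that $B(x,y)>y$ for $y<x\le\beta_B$. For $z>\beta_B$ we have $\ell(z)<z$, and the continuity of $\ell$ gives (ii). The same argument for $B^*$ gives $\alpha_B$, property (i), and $B(x,y)<x$ for $\alpha_B\le y<x$. The conclusions of (i) and (ii) cannot hold at the same level, so $\alpha_B\le\beta_B$. ∎

The lemma concerns a bet on one event. We must also show that an event and its complement compensate at the same levels.

**Lemma 11** *Let $B\in\mathcal C_2$ and $J=[a,b]$ with $a<b$. Suppose that $y<B(x,y)<x$ for all $y<x$ in $J$. Then $B$ does not coincide with a projection on $\{(x,y)\in J^2:x\le y\}$.*

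**Proof** Suppose that it does. Passing to $B^*$ if necessary, assume that $B(x,y)=x$ for $x\le y$ in $J$. Take $a=t_0<t_1<\dots<t_N<b$. We show that the vectors $(t_j,a,b)$, $1\le j\le N$, are free. As $N$ is arbitrary, this contradicts finite rank.

Let $R$ be the closure of the set of their value vectors. It contains $t=(t_1,\dots,t_N)$ and the constant vectors $a$ and $b$. By the proof of Lemma 3(a), it contains every constant vector with value in $J$. The set $R^\varepsilon=\{v\in R:\|v-t\|_\infty\le\varepsilon\}$ is compact and stable under $B$. Let $P_j^\varepsilon$ be its projection on the first $j$ coordinates. We prove by induction on $j$ that $P_j^\varepsilon$ has interior for every $\varepsilon>0$. The case $j=0$ is trivial.

Given $j<N$ and $\varepsilon$, choose $c\in(t_j,t_{j+1})$. For $k\ge1$ we have $D_k(x,c)=x$ if $x\le c$. If $x>c$, then $D_k(x,c)$ increases to $x$ without reaching it. Choose $k\ge1$ with $\|D_k(t,c)-t\|_\infty<\varepsilon$, and then numbers $r,s$ with $D_k(t_{j+1},c)<r<s<t_{j+1}$.

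If $\delta\le\varepsilon$ is small enough, then for every $v\in R^\delta$ the vector $v'=D_k(v,c)$ lies in $R^\varepsilon$, has the same first $j$ coordinates as $v$, and satisfies $v'_{j+1}<r<s<v_{j+1}$. The fibres of $P_{j+1}^\varepsilon$ over the first $j$ coordinates are intervals, again by the proof of Lemma 3(a). Hence $P_{j+1}^\varepsilon\supseteq P_j^\delta\times[r,s]$, which completes the induction. ∎

**Proposition 12** *All $B\in\mathcal C_2$ with $\alpha_B<\beta_B$ have the same interval $[\alpha_B,\beta_B]$, and this interval is linear. Each such $B$ equals $\max$ near every level below the interval and $\min$ near every level above it.*

**Proof** Let $J=[\alpha_B,\beta_B]$ and $\tilde B(x,y)=B(y,x)$. If an interior point of $J$ lay outside $[\alpha_{\tilde B},\beta_{\tilde B}]$, a small interval around it would contradict Lemma 11. So $J\subseteq[\alpha_{\tilde B},\beta_{\tilde B}]$, and equality follows by symmetry. Lemma 10 now gives the last assertion and shows that $B$ is compensatory on $J$. By Theorem 9, $J$ is linear.

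Let $B'$ be another such mean, with interval $J'$. If $J$ and $J'$ had disjoint interiors, $B$ would equal $\max$ or $\min$ near an interior point of $J'$. This contradicts the linearity of $J'$. So the interiors overlap, and both weights of $B'$ on $J$ are positive. Hence $B'$ is compensatory on $J$, and $J\subseteq J'$ by Lemma 10. By symmetry, $J=J'$. ∎

We call this interval the *probabilistic zone* $Z$. If there is no such $B$, we put $Z=\emptyset$.

### 5.2. The Possibilistic Zones

Let $M\in\mathcal C_n$ and $A\subseteq\{1,\dots,n\}$. Write $M_A(x,y)$ for the value of $M$ when the outcomes in $A$ have utility $x$ and the others have utility $y$.

A level $z\in(0,1)\setminus Z$ is *regular* for $M$ if it is not a threshold of any $M_A$. All but finitely many levels outside $Z$ are regular. At such a level, each $A$ satisfies either $z<\alpha_{M_A}$ or $z>\beta_{M_A}$. We call $A$ *winning* in the first case and *losing* in the second. Supersets of winning sets are winning, the full set is winning, and the empty set is losing. A winning set remains winning at lower regular levels.

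For $x$ close to $(z,\dots,z)$ we have

$$M(x)=\max_{A\text{ winning}}\ \min_{i\in A}x_i. \tag{10}$$

Indeed, let $t$ be the right-hand side. The set $A=\{i:x_i\ge t\}$ is winning, so $M(x)\ge M_A(t,\min x)=t$. The set $A'=\{i:x_i>t\}$ is losing, so $M(x)\le M_{A'}(\max x,t)=t$.

We call (10) the *local form* of $M$ at $z$. It is unchanged when $z$ moves slightly. It is a *maximum* if all minimal winning sets are singletons, and a *minimum* if there is only one minimal winning set. Thus (R1) already makes the model locally ordinal outside $Z$. Condition (R2) makes it possibilistic.

**Lemma 13** *Assume also (R2). If $z$ is regular for $M$ and $M'$, then at $z$ the local form of $M$ is a maximum or that of $M'$ is a minimum.*

**Proof** Suppose not, and take $a<b$ close to $z$. On $\{a,b\}$, both means act as monotone Boolean functions.

The mean $M$ has a minimal winning set with at least two elements. Give two of them the values $x,y\in\{a,b\}$, give $b$ to the rest of that set, and give $a$ to all other outcomes. The result is $\min(x,y)$.

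The mean $M'$ has distinct minimal winning sets $A,A'$. Put $b$ on $A\cap A'$, $x$ on $A\setminus A'$, $y$ on $A'\setminus A$, and $a$ elsewhere. The result is $\max(x,y)$.

Reserve two of $n$ outcomes for the utilities $a$ and $b$. Every monotone Boolean function of the other $n-2$ variables is then a restriction of a member of $\mathcal C_n$. Distinct functions give members at distance at least $b-a$. A monotone Boolean function can be prescribed freely on the middle layer of the cube. So, for $\varepsilon<b-a$,

$$Q(n,\varepsilon)\ge\binom{n-2}{\lfloor(n-2)/2\rfloor},$$

contrary to (R2). ∎

We can now assemble the three zones.

**Theorem 14** *Let $\mathcal C$ be a decision model satisfying (R1) and (R2). After an increasing homeomorphism of the utility scale, there are thresholds $\alpha\le\beta$ such that every $M\in\mathcal C_n$ agrees with a unique hybrid functional $H_M\in\mathcal H_{\alpha,\beta}$*

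* *on the whole of $[\alpha,\beta]^n$, and*
* *in a neighbourhood of $(z,\dots,z)$, for all but finitely many $z\in[0,1]$.*

*The map $M\mapsto H_M$ commutes with substitution.*

**Proof** We first find $\alpha\le\beta$ such that all local forms are maxima below $\alpha$ and minima above $\beta$.

* If $Z\ne\emptyset$, put $[\alpha,\beta]=Z$ and rescale utilities within $Z$ so that $\varphi$ is the identity. The claim follows from Lemma 13, applied to $M$ and to a mean $B$ from Proposition 12.
* If $Z=\emptyset$, let $\alpha=\beta$ be the supremum of the levels at which some local form is not a minimum, or $0$ if there are none. Local forms above $\beta$ are minima. Let $z<\alpha$ be regular for $M$. Some $M'$ has, at a level $z'>z$, a local form that is not a minimum. By Lemma 13 for the pair $(M',M')$, it is a maximum of at least two variables. These singletons remain winning at lower regular levels. Move $z$ slightly so that it is also regular for $M'$. Lemma 13 then shows that the local form of $M$ is a maximum.

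For $M\in\mathcal C_n$, put

$$r_i=\min\bigl(\alpha,\alpha_{M_{\{i\}}}\bigr),\qquad s_i=\max\bigl(\beta,\beta_{M_{\{i\}^c}}\bigr).$$

At a regular level $z$, the local form of $M$ is then

$$\max\{x_i:r_i>z\}\ \text{ if }z<\alpha,\qquad \min\{x_i:s_i<z\}\ \text{ if }z>\beta. \tag{11}$$

It remains to choose $p$ satisfying (2). If $\alpha<\beta$, take the weights of $M$ on $Z$. When $p_i>0$, we have $M_{\{i\}}(x,y)>y$ for $y<x$ in $Z$, so $\beta_{M_{\{i\}}}\ge\beta$. The two thresholds of $M_{\{i\}}$ either coincide or are $\alpha$ and $\beta$. In both cases $r_i=\alpha$. The symmetric argument gives $s_i=\beta$.

If $\alpha=\beta$, we need one index with $r_i=s_i=\alpha$, and we let $p$ be concentrated on it. Suppose that $0<\alpha<1$. By (11), the set $\{i:s_i=\alpha\}$ is winning just above $\alpha$. It is therefore winning just below $\alpha$, so it meets $\{i:r_i=\alpha\}$. If $\alpha$ is $0$ or $1$, one of these two sets is full and the other is nonempty by (11).

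Let $H_M$ be the functional (3) with these weights. It equals $\sum_ip_ix_i$ on $[\alpha,\beta]^n$ and has the local forms (11). So it agrees with $M$ as claimed.

The local forms of a hybrid functional determine $r$ and $s$. Its restriction to $[\alpha,\beta]^n$ determines $p$ when $\alpha<\beta$, and otherwise $p$ does not affect its values. This proves uniqueness. Finally, $H_M(H_{g_1},\dots,H_{g_n})$ is hybrid by Proposition 2, and it agrees with $M(g_1,\dots,g_n)$ in the two required senses. By uniqueness it is the functional attached to that lottery. ∎

## 6. Consequences for Elicitation

Belief functions and general capacities use more parameters than probabilities. Under Tree Reduction, a compensatory criterion cannot exploit them.

**Corollary 15** *Consider any class of capacities on finite sets, and a criterion assigning a mean $V(\nu,\cdot)$ to each capacity $\nu$ of the class. Suppose that:*

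* *on three outcomes, $V$ is Hölder continuous in $\nu$, uniformly in the utilities;*
* *each compound lottery on three outcomes, once folded back, equals $V(\nu,\cdot)$ for some $\nu$ in the class;*
* *some bet is compensatory on $[0,1]$.*

*Then $V(\nu,x)=\varphi^{-1}\bigl(\sum_ip_i(\nu)\varphi(x_i)\bigr)$ for a single utility function $\varphi$ and some transformation $\nu\mapsto p(\nu)$ of capacities into probabilities.*

**Proof** The generated model satisfies (R1). Apply Lemma 1 and Theorem 9. ∎

We can also settle whether a richer reduction rule could accommodate different values of the parameter $\alpha$ of [5].

**Corollary 16** *Suppose that a decision model contains two $ES^{Opt}$ nodes with parameters $\alpha<\alpha'$, each giving positive probability to at least two outcomes. Then $[\alpha,1]$ has infinite rank. In particular, the compound lotteries on three outcomes admit no Hölder or semialgebraic description by finitely many weights, in the sense of Section 2.*

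**Proof** Merge outcomes to obtain two binary nodes in which both outcomes are probable. The first is compensatory on $[\alpha,1]$. The second equals $\max$ on $[\alpha,\alpha']^2$, so $[\alpha,1]$ is not linear. Apply Theorem 9. ∎

By Lemma 1, infinite rank has a direct meaning for elicitation. For every $N$, there are $N$ comparisons between an unknown three-outcome lottery and sure utilities such that no answer can be inferred from the others.

Three examples show the limits of the theorems.

**Example 1** *Two outcomes do not suffice in Theorem 9.* Consider the model generated by the Hurwicz mean $B=\theta\max+(1-\theta)\min$, with $\theta\in(0,1)$ and $\theta\ne1/2$. Its members commute with increasing affine maps. So a compound lottery $f$ on two outcomes is determined by the two numbers $f(1,0)$ and $f(0,1)$. However,

$$B(B(1,0),B(\theta,\theta))=\theta\ne\theta^2(3-2\theta)=B(B(1,\theta),B(0,\theta)).$$

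Thus $B$ is compensatory but not bisymmetric, and $[0,1]$ is not linear. On three outcomes the rank is infinite.

**Example 2** *Condition (R2) cannot be omitted.* The model generated by $\max$ and $\min$ has finitely many ternary members, so it satisfies (R1). Both operations occur at every level, which is incompatible with the conclusion of Theorem 14.

**Example 3** *Outside the probabilistic zone, the restriction to small stakes is necessary.* Let $\tau:[1/2,1]^2\to[0,1/2]$ be any continuous nondecreasing function with $\tau(1/2,1/2)=0$, and write $x^+=\max(x,1/2)$. For an index $i$ and a set $S$ of pairs of indices, put

$$M_{i,S}(x)=\max\Bigl(\{x_i\}\cup\{\tau(x_j^+,x_k^+):(j,k)\in S\}\Bigr).$$

These functions are means. Since $M_{i,S}(x)^+=x_i^+$, they form a decision model. It has at most $n2^{n^2}$ members on $n$ outcomes, so (R1) and (R2) hold. Yet $M_{1,\{(2,3)\}}(0,y,z)=\tau(y,z)$ for $y,z\ge1/2$, and $\tau$ is arbitrary.

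## 7. Conclusion

We have read Tree Reduction as a bound on the information carried by a compound lottery. For continuous monotone criteria with freely nested chance nodes, one compensatory bet and finitely many degrees of freedom on three outcomes force expected utility. Without compensation, conditions (R1) and (R2) force at most one probabilistic zone, with locally optimistic and locally pessimistic possibilistic behaviour on its two sides. In this sense the hybrid structure of [4, 5, 6] follows from low complexity, without any assumption of decomposability.

Two questions remain. One is to determine how fast $Q(3,\varepsilon)$ must grow when the rank is infinite, since Lemma 1 only gives superlogarithmic growth. The other is to treat discontinuous criteria, such as lexicographic refinements.

## References

[1] J. Aczél. *Lectures on Functional Equations and Their Applications*. Academic Press, 1966.

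[2] M. Beiglböck, S. M. Pesenti, and M. Sylvestre. Adapted law invariance and time-consistent dynamic risk measures. arXiv:2607.04392, 2026.

[3] Z. Daróczy and Zs. Páles. Convexity with given infinite weight sequences. *Stochastica*, 11:5–12, 1987.

[4] D. Dubois, H. Fargier, R. Guillaume, and A. Rico. Sequential decision-making under uncertainty using hybrid probability-possibility functions. In *Modeling Decisions for Artificial Intelligence (MDAI)*. Springer, 2021.

[5] D. Dubois, R. Guillaume, and A. Rico. Eliciting hybrid probability-possibility functions and their decision evaluation models. In *ISIPTA 2023*, PMLR 215:200–209, 2023.

[6] D. Dubois, E. Pap, and H. Prade. Hybrid probabilistic-possibilistic mixtures and utility functions. In *Preferences and Decisions under Incomplete Knowledge*, pages 51–73. Physica-Verlag, 2000.

[7] D. Dubois and H. Prade. Possibility theory as a basis for qualitative decision theory. In *IJCAI*, 1995.

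[8] B. Eckmann and P. J. Hilton. Group-like structures in general categories I. *Mathematische Annalen*, 145:227–255, 1962.

[9] J. Fodor and J.-L. Marichal. On nonstrict means. *Aequationes Mathematicae*, 54:308–327, 1997.

[10] E. Karni and D. Schmeidler. Atemporal dynamic consistency and expected utility theory. *Journal of Economic Theory*, 54:401–408, 1991.

[11] M. Kupper and W. Schachermayer. Representation results for law invariant time consistent functions. *Mathematics and Financial Economics*, 2:189–210, 2009.

[12] J. Matkowski and Zs. Páles. Characterization of generalized quasi-arithmetic means. arXiv:1501.02857, 2015.

[13] Y. Peterzil and S. Starchenko. A trichotomy theorem for o-minimal structures. *Proceedings of the London Mathematical Society*, 77:481–523, 1998.

[14] R. Sarin and P. P. Wakker. Dynamic choice and nonexpected utility. *Journal of Risk and Uncertainty*, 17:87–119, 1998.
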